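# The Price of Forgetting: Time–Memory Tradeoffs for Black-Box Heuristic Search on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant factor in the exponent, the worst-case cost of searching a reversible unit-cost graph with less memory than A\* needs. The graph is accessed as a black box and the heuristic is consistent. Suppose that at most $N$ states lie within the optimal $f$-bound, that the solution depth is at most $d$, and that there is room for $N/\rho=\Omega(\log N)$ states. When $\rho$ and $d$ are both at least $\log^{12}N$, the best achievable number of expansions is $N\rho^{\Theta(\log\min(\rho,d))}$. The lower bound holds for randomized algorithms that use their memory in any way and may return any solution. The upper bound is attained by a deterministic algorithm that returns an optimal solution. The proof also removes a $\log\log n$ loss from the exponent of the lower bound of Edmonds, Poon and Achlioptas for directed connectivity on jumping automata.

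## 1 Introduction

With a consistent heuristic, A\* [Hart et al., 1968] expands at most $N_*$ states, where $N_*$ counts the states whose $f$-cost does not exceed the optimal cost $\theta^*$. It achieves this by remembering every state it has seen. An algorithm with less memory must forget states, and may then expand them again.

On trees, forgetting is cheap. IDA\* [Korf, 1985] needs memory linear in the search depth and $O(N_*^2)$ expansions. For integer costs, Zoomer [Orseau et al., 2019] and the framework that subsumes it [Helmert et al., 2019] reduce this to $O(N_*\log\theta^*)$. Most state spaces are not trees, however, and on graphs IDA\* can be exponentially slower than A\* [Mahanti et al., 1992]. Orseau et al. expect that transposition tables can be combined with their method, and leave this to future work.

Many algorithms spend a limited memory on detecting duplicates [Russell, 1992; Reinefeld and Marsland, 1994]. The most favourable case appears to be that of reversible unit-cost moves, as in the sliding-tile and pancake puzzles. There it suffices to store the boundary of the explored region [Korf et al., 2005; Zhou and Hansen, 2006]. Some solution can even be found with logarithmic memory, in time polynomial in the size of the whole space [Aleliunas et al., 1979; Reingold, 2008]. We ask what can be guaranteed relative to $N_*$.

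We prove two bounds for black-box search with a consistent heuristic. Let $N\ge N_*$, let $d$ bound the solution depth, and let the memory hold $N/\rho=\Omega(\log N)$ states, with $\rho\geq2$. The first bound is for an algorithm, BatchZoomer, which solves reversible unit-cost problems optimally in
$$N\rho^{O(\log\min(\rho,d))}\log(2\theta^*)$$
expansions. The second is our main result. If $\min(\rho,d)\ge\log^{12}N$, then every algorithm needs
$$N\rho^{\Omega(\log\min(\rho,d))}$$
expansions in the worst case, even on reversible unit-cost problems with branching factor 3. Randomization, compression of the table, knowledge of $\theta^*$ and tolerance of suboptimal solutions do not help.

The guarantees for trees therefore have no counterpart on graphs. Linear-memory search takes $N^{\Theta(\log d)}$ expansions when $\log^{12}N\le d\le\sqrt N$. When the depth is unrestricted, polynomially many expansions are possible exactly when the memory is at least $N/2^{O(\sqrt{\log N})}$.

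The closest earlier work concerns connectivity in *directed* graphs with $n$ vertices and space $S$. Extending Savitch [1970], Barnes et al. [1998] achieve time $2^{O(\log^2(n/S))}\mathrm{poly}(n)$. BatchZoomer combines their method with Zoomer's threshold search, and uses reversibility to remove the polynomial overhead.

Edmonds et al. [1999] prove lower bounds for node-named jumping automata [Cook and Rackoff, 1980; Poon, 1993], whose pebbles can never cross an edge backwards. Their bound is $2^{\Omega(\log^2(n/S))}$ for $S\le n^{1-\Omega(1)}$, and loses a factor $\log\log n$ in the exponent for larger $S$. We borrow their idea of recursively planting paths among random decoys. Our construction avoids the loss, and our analysis lets the algorithm query any bit string it can compute. This second feature is what allows the bound to pass to reversible graphs.

## 2 Notation and Background

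Logarithms are in base 2 and $[x]:=\{1,\dots,x\}$. A problem has a finite set of states encoded as bit strings, a start state, a set of goals, and directed edges with positive integer costs. We assume that a goal is reachable and that the start is not a goal. The problem is *reversible* if every edge has a reverse edge of the same cost.

The heuristic $h$ takes nonnegative integer values and vanishes on goals. It is *consistent*: $h(u)\le c+h(v)$ for every edge from $u$ to $v$ of cost $c$. Let $g^*(v)$ be the least cost of a path from the start to $v$, and let $\theta^*$ be the least cost of a solution. Define
$$\mathcal N(\theta):=\{v:g^*(v)+h(v)\le\theta\},\qquad N(\theta):=|\mathcal N(\theta)|,\qquad N_*:=N(\theta^*).$$
By consistency, a least-cost path from the start to a state of $\mathcal N(\theta)$ stays in $\mathcal N(\theta)$.

**Black-box search.** The algorithm is given the start state and its heuristic value. An *expansion* submits a bit string. If the string is not a state, the answer is "invalid". Otherwise the answer lists the successors, each with its edge cost, its heuristic value and whether it is a goal. The solution path is written, in either direction, to a write-only output.

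For upper bounds we count memory in words, each holding a state, a cost or a counter, and successors are read one at a time. For lower bounds, an algorithm *has $S$ bits of memory* if everything it carries from one expansion to the next fits in $S$ bits. Computation between expansions is unrestricted. The algorithm also has free access to the number of expansions made so far, to an infinite random string, and to the parameters of the instance distribution.

**Remark 1.** The model places no restriction on what the memory contains. It covers transposition tables under every replacement policy, stored frontiers, Bloom filters and compressed move sequences.

**A tail bound.** Suppose that each of at most $n$ successive trials succeeds with probability at most $p$, conditionally on the past. A union bound over sets of $a$ trials gives
$$\Pr[\text{at least }a\text{ successes}]\le\binom na p^a\le(enp/a)^a.\tag{1}$$

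## 3 BatchZoomer

Zoomer guards against a large threshold by limiting the number of expansions. BatchZoomer (Algorithm 1) limits the number of distinct states instead, to about $r$ batches of $B$ states. It stores only a few batches and recomputes the others when needed. Its only numerical input is the memory size $M$. The subroutine `Search` has one version for reversible unit-cost problems and one for general problems.

```
Algorithm 1: BatchZoomer

def BatchZoomer(M):
  for r := 2, 4, 8, ...:
    B := ceil(M / log r)
    lo := 0; hi := ∞
    while hi - lo > 1:
      if hi == ∞: θ := max(1, 2·lo)
      else:       θ := floor((lo + hi) / 2)
      res := Search(θ, r, B)
      if res is a solution: return res
      if res == "none": lo := θ
      else:             hi := θ        # budget exceeded
```

**Theorem 2.** BatchZoomer returns an optimal solution using $O(M+\log N_*)$ words. Let $N\ge\max(N_*,2M)$, $\rho:=N/M$, $d\ge\max(2,\theta^*)$ and $\omega:=\log(2\theta^*)$. The number of expansions is at most

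* (a) $\omega N\rho^{O(\log\min(\rho,d))}$ on reversible unit-cost problems;
* (b) $\omega N^2\rho^{O(\log\rho)}$ on general problems.

The proof uses two lemmas. Fix $\theta$, $r$ and $B$. An *entry* describes a path from the start by its last state, its *label* (cost, number of edges), and its previous state, called the *parent*. Labels are compared lexicographically. An entry is *feasible* if its cost plus the heuristic value of its state is at most $\theta$, in which case its state lies in $\mathcal N(\theta)$. It is *exact* if no path to its state has a smaller label. The *depth* of a state is the number of edges in its exact label.

For a set $X$ of feasible entries with distinct states, define $X^{(L)}$ as follows. Extend the entries by at most $L$ edges in all possible ways, discard the infeasible results, and keep one entry of least label for each state. By consistency, $(X^{(L)})^{(L)}$ and $X^{(2L)}$ have the same states and labels.

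Algorithm 2 enumerates $X^{(L)}$. The function `Keep` retains one entry of least label for each state, and then only the first $B$ states in lexicographic order.

```
Algorithm 2: Enumeration in batches

def Scan(X, L):              # yields X^(L), one batch at a time
  z := -∞
  repeat r times:
    Y := Batch(X, L, z)
    yield Y
    if |Y| < B: return
    z := last state of Y
  abort Search with "budget exceeded"

def Batch(X, L, z):          # first B entries of X^(L) after state z
  out := ∅
  if L == 1:
    for each e that is in X or extends an entry of X by one edge:
      if e is feasible and state(e) > z: out := Keep(out ∪ {e})
  else:
    for Y in Scan(X, L/2): out := Keep(out ∪ Batch(Y, L/2, z))
  return out
```

**Lemma 3.** Let $|X|\le B$ and let $L$ be a power of 2. Then `Scan`$(X,L)$ either enumerates $X^{(L)}$ or aborts, and it aborts only if $N(\theta)\ge rB$. It uses $O(B\log(2L))$ words and at most $r(2r)^{\log L}\min(B,|X^{(L)}|)$ expansions.

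*Proof.* If a state is among the first $B$ after $z$ in a union of sets, then it is among the first $B$ after $z$ in each of those sets that contains it. Correctness follows by induction on $L$. An abort occurs only after $r$ full batches with pairwise distinct states, all in $\mathcal N(\theta)$.

Each level of the recursion stores $O(B)$ entries. A call to `Batch` with parameter $L>1$ makes at most $2r$ calls with parameter $L/2$. A call with parameter 1 expands at most $B$ states, all of which occur in the original $X^{(L)}$. ∎

**Lemma 4.** There is a procedure `Search` that uses $O(B\log r)$ words and returns one of the following: an optimal solution; "none", only if $\theta<\theta^*$; or "budget exceeded", only if $N(\theta)\ge rB$. Its number of expansions is at most

* (a) $12r^3B(2r)^{\log L}$ on reversible unit-cost problems, where $L=\min(r,2^{\lceil\log\theta\rceil})$;
* (b) $2(rB)^2(2r)^{\log r}$ on general problems.

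*Proof.* Return "none" if the start is infeasible. For an offset $j\in[r]$, the *checkpoints* are the start and the states of $\mathcal N(\theta)$ whose depth is congruent to $j$ modulo $r$. We try the offsets in turn, and abandon an offset on finding more than $B$ checkpoints. If all offsets are abandoned then $N(\theta)\ge rB$, and we return "budget exceeded".

**General problems.** Begin with $X$ containing only the start. Scan $X^{(r)}$ for an entry of least label among those whose number of edges is congruent to $j$ and whose state is not in $X$. Add it to $X$, and repeat until there is no such entry.

Assume inductively that the entries of $X$ are exact. Suppose that $v\in\mathcal N(\theta)$ has no exact entry in $X^{(r)}$. On a least-label path to $v$, the last state of $X$ is then more than $r$ edges before $v$. One of the next $r$ states on this path is a checkpoint outside $X$. It has an exact entry in $X^{(r)}$, with a label smaller than that of any path to $v$.

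Hence the entry we add is always exact. Moreover, when the loop stops, every state of $\mathcal N(\theta)$ has an exact entry in $X^{(r)}$. The last scan thus finds an optimal goal or shows that $\theta<\theta^*$.

We output the path by following parents, with one scan per edge. The last scan did not abort, so there are fewer than $rB$ edges. Each offset takes at most $B$ scans. This makes at most $2rB$ scans in total, and Lemma 3 gives (b).

**Reversible unit-cost problems.** If $\theta\le r$, no checkpoints are needed. One scan from the start with parameter $L\ge\theta$ gives exact entries for all of $\mathcal N(\theta)$. At most $r$ more scans output the path.

Otherwise $L=r$. Put $c_{-1}=c_0=0$ and $c_t=j+(t-1)r$ for $t\ge1$. Stage $t=0,1,\dots$ scans $X_t^{(r)}$, where $X_t$ holds the checkpoints of depths $c_{t-1}$ and $c_t$.

Every state of $\mathcal N(\theta)$ with depth in $[c_{t-1},c_t+r]$ receives an exact entry. Conversely, every entry with more than $c_t$ edges belongs to such a state. This is immediate for $t\le1$. For $t\ge2$ the entry must extend a checkpoint of depth $c_t$, so by reversibility its state has depth at least $c_t-r=c_{t-1}$.

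Stage $t$ therefore identifies precisely the states of each depth in $(c_t,c_{t+1}]$. We store those of depth $c_{t+1}$ and stop if there are none. At that point the best goal entry seen is optimal, and if none was seen then $\theta<\theta^*$.

By reversibility, the states of $X_t^{(r)}$ have depths in $[c_t-2r,c_t+r]$. Each state thus occurs in at most five stages. We may therefore return "budget exceeded" once $\sum_t|X_t^{(r)}|$ reaches $5rB$ for the current offset. By Lemma 3, one offset then costs at most $6r^2B(2r)^{\log r}$ expansions. There are $r$ offsets, and following parents repeats each stage of the successful offset at most $r$ times. This gives (a). ∎

*Proof of Theorem 2.* Lemma 4 maintains $\mathtt{lo}<\theta^*$. Each value of $r$ therefore leads to $O(\omega)$ calls, all with $\theta\le2\theta^*$. If $rB>N_*$, then also $\mathtt{hi}>\theta^*$ throughout, so the inner loop can end only by returning a solution.

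When $r\ge16$ and $r>\rho^2$ we have $rB\ge M\sqrt r>N$. Hence every $r$ that is used satisfies $r\le\max(16,2\rho^2)\le\rho^4$. In case (a) we also have $L\le\min(r,4d)\le\min(\rho,d)^4$. Substituting these bounds and $B\le M$ into Lemma 4 gives both expansion bounds. The memory is $O(B\log r)=O(M+\log r)$, and taking $N=\max(N_*,2M)$ shows that $\log r=O(\log N_*)$. ∎

## 4 Decoy Graphs

We first prove a lower bound for directed graphs. Each correct edge is hidden among decoys drawn from a common pool. A\* explores the pool once, whereas an algorithm that cannot remember the pool keeps returning to it. Finding out that a vertex is a decoy requires solving a smaller problem of the same kind.

Fix $N$, $M\geq1$ and $d$. Write $\ell:=\log N$, $\rho:=N/M$ and $\mu:=\min(\rho,d)$, and assume $\mu\ge\ell^{12}$. Set
$$m:=4\lceil2M\ell^2\rceil,\qquad R:=\lfloor\rho^{1/10}\rfloor,\qquad k:=\lfloor(\log\mu)/10\rfloor,$$
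$$Q:=Rm,\qquad F:=64R,\qquad W:=6QF^2,\qquad T:=mR^k.$$

**Gadgets.** A gadget $\Gamma_j(x)$ of *level* $j$ is a random layered directed graph. Its first layer consists of $x$ numbered *entrances* and its last layer of $x$ numbered *exits*. The gadget $\Gamma_0(x)$ is a single layer of $x$ vertices.

The gadget $\Gamma_{j+1}(x)$ consists of a *front* copy of $\Gamma_j(x)$, then a *back* copy of $\Gamma_j(x+W)$, then a new layer of $x$ exits. These parts are joined according to a random *secret*, which is independent for each gadget:

1. Choose a uniform injection $\varphi:[x]\to[x+W]$. The $W$ values outside its image form the *pool*.
2. For each $i\in[x]$, independently form *list* $i$ with $F$ slots. A uniformly chosen slot holds $\varphi(i)$. The other slots hold independent uniform values from the pool.

Exit $i$ of the front has an edge to entrance $v$ of the back for each $v$ in list $i$. Exit $\varphi(i)$ of the back has an edge to the new exit $i$. The remaining exits of the back have no outgoing edges. Induction on the level gives the following property.

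> (P) Each vertex of a gadget reaches at most one of its exits, and entrance $i$ reaches exit $i$ by a unique path.

The *decoy graph* consists of $\Gamma_k(8m)$ and a root with an edge to each entrance. In the *marked* decoy graph, one of the $8m$ final exits is marked, independently and uniformly.

The graph has $2^{k+1}$ layers, each with at most $8m+kW\le2^{15}kR^3m$ vertices. Its numbers of vertices and of edges are therefore at most $E:=2^{k+22}kR^4m$.

**Names.** As in other black-box lower bounds, such as that of Childs et al. [2003], we make vertices hard to guess. Number the vertices layer by layer, in a way that does not depend on the secrets. The *name* of a vertex is its number followed by a *key* of $\lceil\log T\rceil+4$ bits. The root's key is zero, and all other keys are independent and uniform. Names have $w:=\lceil\log E\rceil+\lceil\log T\rceil+4$ bits.

A *query* submits a string. If the string is the name of a vertex, we say that this vertex is queried. The answer then gives the names of its successors, in slot order for a list, and says whether it is marked. Other strings receive the answer "invalid". Memory is defined as in Section 2.

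For all sufficiently large $N$,
$$\log T\le\frac{\ell^2}{50},\qquad E\le\frac{2^{23}N}{\ell^3},\qquad w\le\frac{\ell^2}{8},\qquad \frac T2\ge N\rho^{(\log\mu)/200}.\tag{2}$$
The first inequality follows from $m\le12M\ell^2\le N$ and $k\log R\le\ell^2/100$. The second follows from $2^kR^4\le\sqrt\rho$, $k\le\ell/10$ and $\sqrt\rho\ge\ell^6$. These two imply the third. For the last, $R\ge\rho^{1/11}$ gives $T/2\ge MR^k\ge N\rho^{k/11-1}$.

**Theorem 5.** Let $N$ be sufficiently large and $\mu\ge\ell^{12}$. Consider a randomized algorithm with at most $M\ell^2+1$ bits of memory that makes at most $T$ queries to the marked decoy graph. Afterwards it may guess one vertex, using all the answers it has received. The probability that it queries or guesses the marked vertex is at most $1/4$.

The proof rests on two lemmas. The first concerns a game played against a single secret. A deterministic player with unlimited memory may *open* an index $i$, which reveals list $i$. It may also *test* a value $v$, which reveals $\varphi^{-1}(v)$ or that $v$ is in the pool. A *hit* occurs when some $\varphi(i)$ is tested for the first time and list $i$ is already open.

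**Lemma 6.** A player that opens at most $Q$ lists and tests at most $Q$ values scores at least $m/2$ hits with probability at most $2\cdot2^{-m/4}$.

*Proof.* A slot of an open list is *fresh* if its value is untested and occurs in no other slot of an open list. Otherwise it is *stale*, and it remains so. A list is *worn* if more than $F/2$ of its slots are stale.

**Hits in worn lists.** Reveal the slots of each opened list one at a time. Call a slot a *repeat* if its value occurred in an earlier revealed slot. Only slots holding pool values can be repeats.

Condition on $\varphi$ and on which slots hold the values $\varphi(i)$. Each newly revealed pool value is uniform and independent of the past, so it is a repeat with probability at most $QF/W$. At most $QF$ slots are revealed, and $(QF)^2/W=Q/6$. By (1), there are fewer than $Q$ repeats except with probability $(e/6)^Q\le2^{-m/4}$.

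In that event, fewer than $2Q$ slots share their value with another slot, and tests make at most $Q$ further slots stale. There are then at most $3Q/(F/2)<m/4$ worn lists. Each list yields at most one hit.

**Other hits.** Now condition only on the answers received so far. The next test can be a hit only if its value $v$ occupies a fresh slot, say in list $i$, and then it is a hit exactly when $\varphi(i)=v$. Let $v'$ be the value of another fresh slot of that list.

Transform the secret by exchanging the values $v$ and $v'$ everywhere, in $\varphi$ and in all lists, and then exchanging these two slots of list $i$. This is an involution on the set of secrets, and the distribution on that set is uniform. It leaves every open list and every earlier test answer unchanged, because both slots are fresh. It exchanges the events $\varphi(i)=v$ and $\varphi(i)=v'$.

All fresh slots of list $i$ are therefore equally likely to hold $\varphi(i)$. If the list is not worn, the test is a hit with probability at most $2/F$. Since $2Q/F=m/32$, inequality (1) shows that there are fewer than $m/4$ such hits except with probability $(e/8)^{m/4}\le2^{-m/4}$. ∎

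For the second lemma, fix the random string of the algorithm. A *configuration* consists of a query count below $T$ and a memory content. Starting from any configuration, whether reachable or not, defines a run of at most $T$ queries. The run halts if the algorithm's behaviour is undefined.

**Lemma 7.** Fix a configuration and one of the gadgets $\Gamma$ of positive level in the construction. Run the algorithm from that configuration on the unmarked decoy graph. Stop it just before it would query a $(Q+1)$-th distinct exit of the front of $\Gamma$, or a $(Q+1)$-th distinct exit of the back. Except with probability $3\cdot2^{-m/4}$, it queries at most $m$ distinct exits of $\Gamma$.

*Proof.* Call a vertex other than the root *lucky* if it is queried before its name has appeared in any answer of this run. Given the past, the key of a vertex that has been neither queried nor named in an answer is uniform among the keys not yet tried for it. A query thus produces a new lucky vertex with probability at most $1/(15T)$. By (1), there are fewer than $m/4$ lucky vertices except with probability $2^{-m/4}$.

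Next fix all keys, and all secrets other than that of $\Gamma$. Only queries to exits of the front or the back have answers that depend on the remaining secret. Querying exit $i$ of the front opens list $i$, and querying exit $v$ of the back tests $v$. The stopped run is therefore a player as in Lemma 6. It scores fewer than $m/2$ hits except with probability $2\cdot2^{-m/4}$.

It remains to account for the exits of $\Gamma$. Any queried vertex that is neither lucky nor the root has a predecessor that was queried before its own first query. If exit $i$ of $\Gamma$ is queried, it is therefore the end of a directed path that starts at the root or at a lucky vertex, and whose vertices were first queried in path order.

If this path starts in the back or at the exit itself, charge the exit to its lucky starting vertex. By (P), each vertex is charged at most once. Otherwise (P) forces the path through exit $i$ of the front and later through exit $\varphi(i)$ of the back, which gives a hit in list $i$. Fewer than $m/4+m/2$ exits are thus queried. ∎

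*Proof of Theorem 5.* It suffices to prove the bound for each fixed random string. There are at most $T2^{M\ell^2+1}$ configurations and fewer than $2^k$ gadgets of positive level. Since $m/4\ge2M\ell^2$, the conclusion of Lemma 7 holds for all pairs simultaneously, except with probability at most
$$T\,2^{M\ell^2+1}\cdot2^k\cdot3\cdot2^{-2M\ell^2}\le6T2^{k-\ell^2}\le1/16.$$

Fix an unmarked graph for which it holds. We claim that, for $0\le j\le k$,

> every run of at most $mR^j$ queries, from any configuration, queries at most $m$ distinct exits of each gadget of level $j$.

This is trivial for $j=0$. For the inductive step we slice time, in the manner of Borodin and Cook [1982]. A run of at most $mR^{j+1}$ queries splits into at most $R$ runs of at most $mR^j$ queries, each starting from some configuration. In a gadget of level $j+1$, the whole run therefore queries at most $Rm=Q$ distinct exits of the front and at most $Q$ of the back. The stopping rule of Lemma 7 is not triggered, so the run queries at most $m$ exits of the gadget. This proves the claim.

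Taking $j=k$, the algorithm queries or guesses at most $m+1$ final exits of the unmarked graph. The mark is independent of that graph. Unless it falls on one of those exits, the run on the marked graph is identical and fails. The success probability is at most $1/16+(m+1)/(8m)\le1/4$. ∎

A node-named jumping automaton on $n$-vertex graphs has $p$ pebbles and $q$ internal states, and its space is $S:=p\log n+\log q$. Its pebbles start on the source $s$ or the target $t$, and it sees the numbers of the pebbled vertices. In one step it moves a pebble along an outgoing edge or onto another pebble.

**Corollary 8.** Let $n$ be sufficiently large and $S\le n/\log^{12}n$. A randomized node-named jumping automaton with space $S$ that decides directed $s$–$t$ connectivity with error at most $1/3$ takes more than $n\,2^{\log^2(n/S)/200}$ steps in the worst case. In particular, polynomial time requires $S\ge n/2^{O(\sqrt{\log n})}$.

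*Proof.* Take $N=d=n$ and $M=S$. Let $s$ be the root. Add a vertex $t$ with an edge from the marked vertex, if there is one, and pad to $n$ vertices with isolated vertices.

A query algorithm simulates the automaton by storing its internal state and the name and out-degree of each pebbled vertex. This takes at most $S\ell^2$ bits and two queries per step. If the automaton takes at most $T/2$ steps, Theorem 5 shows that its runs on the marked and unmarked graphs coincide with probability at least $3/4$. Correctness requires its acceptance probabilities to differ by at least $1/3$, a contradiction. Now apply (2). ∎

The space threshold in Corollary 8 matches that of Barnes et al. [1998]. The bound of Edmonds et al. [1999] gives $n/2^{O(\sqrt{\log n\log\log n})}$.

## 5 One-Way Valves

Simply making the edges of a decoy graph reversible would expose the decoys, since they have many predecessors. We instead replace each edge from $a$ to $b$ by a path that writes the name of $b$ bit by bit and then erases the name of $a$ bit by bit. Every erasure can be undone, but with either bit value. Walking all the way back then amounts to supplying the name of $a$.

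The wrong choices form a vast region beyond the optimal $f$-bound, which A\* never expands. The Coconut problem of Orseau et al. [2019] uses such a region to penalize large thresholds. Here it conceals the way back.

**Theorem 9.** Let $N$ be sufficiently large, $M\ge1$ and $\rho:=N/M$, and suppose that $\mu:=\min(\rho,d)\ge\log^{12}N$. There is a distribution over solvable reversible unit-cost problems with a consistent heuristic, each satisfying the following:

* $N_*\le N$ and $\theta^*=h(\text{start})\le d$;
* every state has at most 3 successors and is encoded in at most $\log^2N$ bits.

On this distribution, every randomized algorithm with $M\log^2N$ bits of memory that makes at most $N\rho^{(\log\mu)/200}$ expansions outputs a solution, of any cost, with probability at most $1/4$.

*Proof.* Draw a marked decoy graph and identify its vertices with their $w$-bit names. Write $\epsilon$ for the empty string.

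**The problem.** For each vertex $a$ there are states

* $(a,\mathrm{out},p)$, where $p$ is empty or a prefix of a successor of $a$;
* $(a,\mathrm{in},z)$, where $z$ is any string of at most $w$ bits.

There are undirected unit-cost edges of three kinds:

* between two states that agree in their first two components, when the last component of one extends that of the other by one bit;
* between $(a,\mathrm{in},\epsilon)$ and $(a,\mathrm{out},\epsilon)$;
* between $(a,\mathrm{out},b)$ and $(b,\mathrm{in},a)$, for each edge from $a$ to $b$ of the decoy graph.

Every state has at most 3 neighbours and fits in $2w+2\le\ell^2$ bits. The start is $(\text{root},\mathrm{out},\epsilon)$. The goal is $(a^*,\mathrm{out},\epsilon)$, where $a^*$ is the marked vertex.

**The heuristic.** Let $a$ lie in layer $i$, with the root in layer 0. Define the heights
$$H(a,\mathrm{out},p):=(2w+2)i+|p|,\qquad H(a,\mathrm{in},z):=(2w+2)i-1-|z|.$$
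Every edge changes the height by exactly 1. The start has height 0, and the goal has the maximum height $D:=(2w+2)(2^{k+1}-1)$. Hence $h:=D-H$ is nonnegative, consistent and zero at the goal.

A state satisfies $g^*+h\le D$ exactly when it is reachable from the start by a path of increasing height. The goal is such a state by (P). By (2), $\theta^*=D\le\ell^2\mu^{1/10}\le d$.

Apart from the start, each such state is one of the $2w+2$ states that follow $(a,\mathrm{out},\epsilon)$ on the path replacing some edge from $a$ to $b$. Using (2) again, $N_*\le1+(2w+2)E\le N$ for large $N$.

**Simulation.** Each expansion can be answered with two queries to the decoy graph. A malformed string is answered with "invalid". For $(a,\mathrm{in},z)$ with $|z|=w$, first query $z$ and remember, in one bit, whether $a$ is among its successors. Then query $a$ to learn whether $a$ is a valid name. For every other string, a query to its first component determines its validity, its neighbours and their goal flags. Heuristic values depend only on layer numbers and string lengths. We pad with dummy queries so that each expansion takes exactly two.

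By (2), an algorithm as in the statement yields a query algorithm with at most $M\ell^2+1$ bits and at most $T$ queries. Any solution reveals $a^*$, so Theorem 5 completes the proof. ∎

**Remark 10.** On these problems a table is of little use. The proof shows that every algorithm with the stated memory needs more than $T/2$ expansions with probability at least $3/4$, while IDA\* without any table needs at most $\mu T$. Indeed, its first threshold is $\theta^*$, so it follows only paths of increasing height. By (P) and induction, at most $(F+2)^j$ paths within a gadget of level $j$ start at a given entrance. IDA\* therefore makes $O(wm(F+2)^k)=O(w\,65^kT)$ expansions, which is at most $\mu T$ for large $N$.

**Remark 11.** The heuristic can be replaced by nonuniform costs. Set $h=0$ and give the edges between heights $i$ and $i+1$ cost $2^{D-i}$. Then $\theta^*=2^{D+1}-2$, while every path from the start that contains a descending step costs at least $2^{D+1}$. The set $\mathcal N(\theta^*)$ and the simulation are unchanged. The lower bound thus also holds relative to Dijkstra's algorithm on undirected graphs with $O(d)$-bit costs.

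## 6 Conclusion

Theorems 2 and 9 determine the time–memory tradeoff of black-box search on reversible unit-cost problems with a consistent heuristic, up to a constant factor in the exponent of the overhead. They match whenever the memory holds $\Omega(\log N)$ states and $\min(\rho,d)\ge\log^{12}N$, since then $\omega\le\log(2N)\le\rho$. Table 1 lists some cases. For directed problems with general integer costs, Theorem 2(b) shows that the memory threshold for polynomially many expansions is the same, provided that $\omega$ is polynomial in $N$.

| Memory, in states | Solution depth | Best worst-case number of expansions |
|---|---|---|
| $N/\rho$, with $\rho\ge\log^{12}N$ | $d\ge\log^{12}N$ | $N\rho^{\Theta(\log\min(\rho,d))}$ |
| $\Theta(d)$ | $\log^{12}N\le d\le\sqrt N$ | $N^{\Theta(\log d)}$ |
| $N^\alpha$, for fixed $0<\alpha<1$ | unrestricted | $N^{\Theta(\log N)}$ |
| $N/2^{\sqrt{\log N}}$ | unrestricted | $N^{1+\Theta(1)}$ |

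*Table 1: Reversible unit-cost problems with $N_*\le N$, states of $\log^2N$ bits, and memory for $\Omega(\log N)$ states.*

The results are asymptotic, and the constants in the two exponents are far apart. The lower bound does not apply to algorithms that inspect a description of the domain, and it says nothing about any particular puzzle. It shows that a better guarantee for memory-bounded graph search must rely on more than reversibility, unit costs, bounded branching and consistency.

Two questions remain: the value of the constant in the exponent, and whether the additional factor $N$ in Theorem 2(b) is necessary.

## References

R. Aleliunas, R. M. Karp, R. J. Lipton, L. Lovász and C. Rackoff. Random walks, universal traversal sequences, and the complexity of maze problems. *FOCS*, 1979.

G. Barnes, J. F. Buss, W. L. Ruzzo and B. Schieber. A sublinear space, polynomial time algorithm for directed s-t connectivity. *SIAM J. Comput.* 27(5), 1998.

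A. Borodin and S. A. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM J. Comput.* 11(2), 1982.

A. M. Childs, R. Cleve, E. Deotto, E. Farhi, S. Gutmann and D. A. Spielman. Exponential algorithmic speedup by a quantum walk. *STOC*, 2003.

S. A. Cook and C. W. Rackoff. Space lower bounds for maze threadability on restricted machines. *SIAM J. Comput.* 9(3), 1980.

J. Edmonds, C. K. Poon and D. Achlioptas. Tight lower bounds for st-connectivity on the NNJAG model. *SIAM J. Comput.* 28(6), 1999.

P. E. Hart, N. J. Nilsson and B. Raphael. A formal basis for the heuristic determination of minimum cost paths. *IEEE Trans. Systems Science and Cybernetics* 4(2), 1968.

M. Helmert, T. Lattimore, L. H. S. Lelis, L. Orseau and N. R. Sturtevant. Iterative budgeted exponential search. *IJCAI*, 2019.

R. E. Korf. Depth-first iterative-deepening: An optimal admissible tree search. *Artificial Intelligence* 27(1), 1985.

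R. E. Korf, W. Zhang, I. Thayer and H. Hohwald. Frontier search. *J. ACM* 52(5), 2005.

A. Mahanti, S. Ghosh, D. S. Nau, A. K. Pal and L. Kanal. Performance of IDA\* on trees and graphs. *AAAI*, 1992.

L. Orseau, L. H. S. Lelis and T. Lattimore. Zooming cautiously: Linear-memory heuristic search with node expansion guarantees. arXiv:1906.03242, 2019.

C. K. Poon. Space bounds for graph connectivity problems on node-named JAGs and node-ordered JAGs. *FOCS*, 1993.

A. Reinefeld and T. A. Marsland. Enhanced iterative-deepening search. *IEEE Trans. Pattern Analysis and Machine Intelligence* 16(7), 1994.

O. Reingold. Undirected connectivity in log-space. *J. ACM* 55(4), 2008.

S. Russell. Efficient memory-bounded search methods. *ECAI*, 1992.

W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *J. Comput. System Sci.* 4(2), 1970.

R. Zhou and E. A. Hansen. Breadth-first heuristic search. *Artificial Intelligence* 170, 2006.
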